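# How Many Replications Certify That a Prediction Interval Is Nearly Shortest?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction interval for a stochastic simulation should attain a target coverage with the smallest expected width. Validation data can certify the coverage. We ask whether they can also certify that the width is close to the best possible, with no assumption on how the output distribution varies with the input. This amounts to estimating the optimal width from $n$ design points with $r$ replications each. For bounded outputs and intervals that contain a given point metamodel, we show that the minimax error has exact order

$$n^{-1/2}+\big(r\min\{r,\log n\}\big)^{-1/2}.$$

The same order holds for unrestricted intervals if the optimum keeps the conditional coverage away from zero. Without that condition it holds up to a factor $\log^2(e\min\{r,\log n\})$. With many design points the error is therefore about $1/r$, whereas empirical optimization has error $1/\sqrt r$. The main tool is a bias reduction theorem for minima over nested sets. It needs no smoothness and loses no logarithm, and we prove it by continuing the law of a resampled optimal value to complex sample sizes.

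**Keywords:** prediction interval, simulation metamodeling, optimality gap, replication, bias reduction, minimax rate

## 1 INTRODUCTION

A simulation metamodel summarizes how a random output $Y$ depends on an input $x$, so that the simulator need not be run at every input of interest. When the spread of the output matters, a useful summary is a prediction interval $[L(x),U(x)]$. Its quality is measured by its coverage and its width, both averaged over an input distribution chosen by the user.

Lam and Zhang [9] formulate this task as minimizing the expected width subject to a coverage constraint. They train several candidates and select one on validation data with $r$ replications per design point. With high confidence, the selected interval is feasible and nearly the narrowest of the candidates that are feasible with a margin.

Two matters are left unresolved. First, all the candidates could be far too wide. A user who sees a wide interval cannot tell whether the simulator is noisy or the training has failed. Second, the theory gives no reason to replicate: coverage can be validated with $r=1$, and the feasibility bound in [9] weakens as $r$ grows.

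These matters are related. With one run per design point, a noisy simulator looks like a deterministic one with a very rough response, for which the optimal width is zero. Replications separate the two. We therefore ask how accurately $r$ replications at each of $n$ design points determine the optimal width over all measurable intervals.

Our answer has three parts. (1) We find the minimax error up to constants, for all $n$ and $r$, for intervals around a given point metamodel and for unrestricted intervals under a mild coverage condition. (2) The upper bound comes from a general estimator whose worst-case bias is $O(1/r)$ for a class of nonsmooth functionals that includes the Kolmogorov–Smirnov distance. (3) The result gives a certificate of near-optimality and the best split of a simulation budget. The result has two limitations. For unrestricted intervals with no condition, our bounds differ by a factor of order at most $(\log\log n)^2$. Our constants are also large, and we make no claim about performance at small budgets.

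We end with the related literature, which has three strands. The first concerns optimal values. Lei and Wasserman [11] obtain minimax rates for prediction bands under smoothness. For independent data and no such assumption, Müller, Luo and Barber [15] show that the best risk in a very rich class has no nontrivial lower confidence bound. Lee and Barber [10] show that repeated inputs make distribution-free inference on a regression function possible. In stochastic programming, optimality gaps are bounded through the optimistic bias of the sample average approximation [13].

The second strand is the estimation of a population of Bernoulli parameters. There the rates $1/r$ and $1/\sqrt{r\log n}$ are due to Tian, Kong and Valiant [18] and Vinayak et al. [19]. The rate $(N\log N)^{-1/4}$ for a distribution of means under a budget $N$ appears in [20]. Our lower bound adapts the moment matching of [3, 12, 19]. The upper bounds in these works treat a fixed number of parameters per group, whereas our target depends on an entire unknown distribution at each input. What is new here is that this costs only a constant factor.

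The third strand is bias reduction by extrapolation across sample sizes. It has been applied to optimal values [17] and to the Fréchet inception distance [5], and analyzed for binomial models [8]. See [4] for debiasing of smooth functionals. We know of no earlier uniform $O(1/r)$ bias bound for the functionals considered here.

## 2 EMPIRICAL CONSTRAINED OPTIMIZATION

The input $X\in\mathbb R^d$ has an atomless law $\pi_X$. Given $X=x$, the output $Y$ has an arbitrary law $F_x$ on $[0,1]$. We write $\pi$ for the joint law and $\mathcal P$ for the set of all such laws with marginal $\pi_X$. We observe i.i.d. design points $x_1,\dots,x_n$ and $r$ conditionally independent outputs at each. The level $\alpha\in(0,1/4]$ is fixed.

**Definition 1.** The *optimal width* is

$$W(\pi)=\inf\big\{\mathbb E[U(X)-L(X)]:\ \mathbb P_\pi(Y\in[L(X),U(X)])\ge1-\alpha\big\},\tag{1}$$

where the infimum is over measurable $0\le L\le U\le1$. Given measurable *anchors* $a=(a_1,\dots,a_q):\mathbb R^d\to[0,1]^q$, let $W_a(\pi)$ be the same infimum over intervals that contain at least one $a_l(x)$ for each $x$.

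Problem (1) is that of [9] with the neural network class replaced by all measurable functions. A single anchor describes intervals, possibly asymmetric, around a point metamodel. The anchor $a\equiv0$ describes upper prediction bounds.

For a finite measure $G$ on $[0,1]$, put

$$\Phi_\lambda(G)=\inf_{0\le l\le u\le1}\big\{u-l+\lambda\,G([0,1]\setminus[l,u])\big\}.$$

This is a form of the excess mass of Müller and Sawitzki [14]. Let $\phi_\lambda(x)=\Phi_\lambda(F_x)$. In the anchored problem, the infimum defining $\phi_\lambda(x)$ is restricted to intervals that contain an anchor.

**Lemma 1.** *Each of $W$ and $W_a$ equals $\max_{0\le\lambda\le1/\alpha}\{\mathbb E\phi_\lambda(X)-\lambda\alpha\}$, with the corresponding $\phi_\lambda$.*

All proofs are in Appendix A.

The obvious estimator of $W$ solves (1) under the empirical distribution. To see its weakness, let $Y=1/2$ with probability $1/3$ and $Y=0$ otherwise, at every input. The optimum uses $\{0\}$ on a fraction $3\alpha$ of the inputs and $[0,1/2]$ on the rest. The empirical problem can instead use $\{0\}$ where the observed frequency of $1/2$ is lowest. By the central limit theorem, those frequencies average order $r^{-1/2}$ below $1/3$. The empirical value thus falls short of $W$ by at least that order, however large $n$ is.

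## 3 MINIMAX ERROR FOR THE OPTIMAL WIDTH

An optimal solution of (1) may all but give up on some inputs. The following class excludes this behavior.

**Definition 2.** For $0<\eta\le1/2$, let $\mathcal P_\eta$ consist of those $\pi\in\mathcal P$ for which (1) is unchanged by the added constraint $F_x([L(x),U(x)])\ge\eta$ for almost every $x$.

In the terminology of [9], the best Type-II intervals of level $1-\alpha$ can then be taken to be Type-IV intervals of level $\eta$. No regularity in $x$ or $y$ is imposed.

For a target $V$ and a class $\mathcal Q$, let $R(V,\mathcal Q)=\inf_{\hat V}\sup_{\pi\in\mathcal Q}\mathbb E|\hat V-V(\pi)|$. Write

$$\kappa=\min\{r,\log n\},\qquad \varepsilon_{n,r}=\frac1{\sqrt n}+\frac1{\sqrt{r\kappa}}.$$

**Theorem 1 (Minimax Error).** *The following hold for all $n\ge3$ and $r\ge1$.*

*(a) For every single anchor $a$, $\ R(W_a,\mathcal P)\asymp\varepsilon_{n,r}$.*

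*(b) For every $\eta\in(0,1/2]$, $\ R(W,\mathcal P_\eta)\asymp\varepsilon_{n,r}$.*

*(c) With no restriction,*

$$\varepsilon_{n,r}\lesssim R(W,\mathcal P)\lesssim \frac1{\sqrt n}+\frac{\log^2(e\kappa)}{\sqrt{r\kappa}}.$$

*The constants depend only on $\alpha$, and in (b) also on $\eta$.*

In (a) and (b), accuracy $\epsilon$ is attainable with order $1/\epsilon$ replications per point, and with no fewer. Empirical optimization needs order $1/\epsilon^2$. The full saving requires exponentially many design points. When $\log n\le r\le n/\log n$, the error improves on $r^{-1/2}$ by a factor $\sqrt{\log n}$.

## 4 EXTRAPOLATION IN THE SAMPLE SIZE

By Lemma 1, the main task is to estimate $\phi_\lambda(x)$ with very small bias at a single design point. A large variance is acceptable, because we average over design points.

**Definition 3.** A *chain functional* is a map $\Psi(G)=\inf_t\{b_t+G(A_t)\}$ on finite measures, where $t$ ranges over a countable set, $\inf_t b_t>-\infty$, and the measurable sets $A_t$ are totally ordered by inclusion.

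We consider targets of the form

$$\Theta(F)=g\big(\Psi_1(F),\dots,\Psi_J(F)\big),\tag{2}$$

where the $\Psi_l$ are chain functionals and $g$ is 1-Lipschitz in each coordinate.

> **Algorithm 1: Extrapolated Estimation at One Design Point**
>
> **Input:** $r$ independent draws from $F$, and an integer $1\le K\le r/(8J)$.
>
> **Procedure:**
>
> 1. Form $J$ disjoint blocks $(Y_{l,i})_{i\le s}$ of size $s=\lfloor r/J\rfloor$. Put $\Delta=s/(8K)$, $Q=K(K+1)$ and $\tau=(Q\Delta)^{-1/2}$.
> 2. Independently for each $l\le J$ and $j\le K$, draw $N\sim\mathrm{Poisson}(j\Delta)$ and standard exponentials $E_i$, and set
> $$G_{lj}=\frac1{j\Delta}\sum_{i\le\min\{N,s\}}E_i\,\delta_{Y_{l,i}}.$$
> 3. Draw independent $V_1,\dots,V_J$, uniform on $[-\tau,\tau]$.
> 4. Take weights $c_j\propto(-1)^{K-j}j^{2J+1}\binom{K+j}{j}\binom Kj$, normalized so that $\sum_{j=1}^Kc_j=1$.
>
> **Output:** $T=\sum_{j=1}^Kc_j\,g\big(\Psi_1(G_{1j})+V_1,\dots,\Psi_J(G_{Jj})+V_J\big)$.

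**Theorem 2 (Bias Guarantee).** *For every probability measure $F$,*

$$|\mathbb ET-\Theta(F)|\le\frac{C_J}{\sqrt{rK}}.$$

*Moreover $|T-\Theta(F)|\le D$ for a random variable $D$ that does not depend on $g$ or on the numbers $b_t$, and $(\mathbb ED^2)^{1/2}\le C_J9^K/\sqrt r$. The constant $C_J$ depends only on $J$.*

Taking $K$ of order $r$ gives bias $O(1/r)$. This order is optimal already for $\min\{1/3,F(A)\}$. Indeed, on two-point laws the mean of any estimator is a polynomial of degree at most $r$ in $F(A)$, and Bernstein's theorem on approximating $|x|$ applies.

The distance $\sup_y|F((-\infty,y])-F_0((-\infty,y])|$ to a given law $F_0$ has the form (2) with $J=2$. It can therefore be estimated with bias $O(1/r)$, uniformly in $F$ and $F_0$.

Extrapolation is usually justified by a power series for the bias. Here the $b_t$ can create near-ties at every scale, so we use a different property. For real $w>0$, let

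$$G^w=w^{-1}\sum_{i\le N}E_i\delta_{Y_i},\qquad N\sim\mathrm{Poisson}(w),$$

where the $Y_i$ are i.i.d. from $F$. This is the measure in Step 2 without truncation.

**Lemma 2.** *Let $\Psi$ be a chain functional with finitely many sets, and put*

$$u_w(x)=\mathbb P\big(\Psi(G^w)-\Psi(F)>x\big)-\mathbf 1\{x<0\}.$$

*Then $w\mapsto u_w$ extends to a holomorphic map from $\{\operatorname{Re}w>0\}$ to $L^1(\mathbb R)$, and*

$$\|u_w\|_1\le11\big((\operatorname{Re}w)^{-1/2}+(\operatorname{Re}w)^{-1}\big).$$

The bound does not depend on the number of sets. The proof writes $u_w$ through an alternating product of convolutions and projections. Because the weights $E_i$ are exponential, the convolutions remain $L^2$ contractions for complex $w$. The idea is modeled on Nelson's continuation of Wiener integrals in the mass parameter [16].

**Lemma 3.** *Let $A\ge0$ and $K\ge1$ be integers, and let $Q=K(K+1)$. The numbers $(-1)^{K-j}j^{A+1}\binom{K+j}{j}\binom Kj$, $1\le j\le K$, have a positive sum, and their normalized values $c_j$ satisfy $\sum_j|c_j|\le(A+1)!\,8^K$. If $H$ is holomorphic on $\{\operatorname{Re}\zeta>0\}$ and $|H(\zeta)|\le(2Q/|\zeta|)^A$ whenever $|\zeta-Q|\le Q$ and $\zeta\ne0$, then*

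$$\Big|\sum_{j=1}^Kc_jH(j)\Big|\le e\,2^A(A+1)!.$$

Together, the two lemmas show that the sample sizes $\Delta,2\Delta,\dots,K\Delta$ can be combined to give the bias of a sample whose size is their sum. That sum has order $rK$, although the same $r$ observations are reused throughout.

## 5 CERTIFICATION PROCEDURE

With $q$ anchors and $\lambda>0$, we have $\phi_\lambda(x)=\lambda\min_{l\le q}\{\Psi_l^-(F_x)+\Psi_l^+(F_x)\}$, where

$$\Psi_l^-(G)=\inf_{y\le a_l(x)}\Big\{\frac{a_l(x)-y}\lambda+G([0,y))\Big\},\qquad \Psi_l^+(G)=\inf_{y\ge a_l(x)}\Big\{\frac{y-a_l(x)}\lambda+G((y,1])\Big\},$$

and $y$ ranges over the rationals in $[0,1]$. Thus $\phi_\lambda(x)/\lambda$ has the form (2) with $J=2q$, and the sets involved do not depend on $\lambda$.

> **Algorithm 2: Estimation of the Optimal Width**
>
> **Input:** the data and $q$ anchors, with $16q\le r\le n$.
>
> **Procedure:**
>
> 1. Put $K=\max\{1,\lfloor\kappa/(16q)\rfloor\}$ and $\Lambda=\{k/(\alpha r):0\le k\le r\}$.
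> 2. At each $x_i$ and for each positive $\lambda\in\Lambda$, apply Algorithm 1 to $\phi_\lambda(x_i)/\lambda$, using the same random numbers for all $\lambda$. Let $T_{\lambda,i}$ be $\lambda$ times the output, and put $T_{0,i}=0$.
>
> **Output:** $\hat W=\max_{\lambda\in\Lambda}\big\{\frac1n\sum_{i=1}^nT_{\lambda,i}-\lambda\alpha\big\}$.

This estimator attains the rate in Theorem 1(a). For (b), the anchors are sample quantiles computed from half of the replications. For (c), we replace Step 2 by a different statistic, given in the appendix.

Now let $[L_j,U_j]\subset[0,1]$, $j\le m$, be candidates trained on separate data. Let $\mathcal E$ bound $\mathbb E|\hat W-W|$, as in Theorem 1. By the inequalities of Hoeffding and Markov, with probability at least $1-\beta$ every candidate satisfies

$$\mathbb E[U_j(X)-L_j(X)]-W\le\frac1n\sum_{i=1}^n\big(U_j(x_i)-L_j(x_i)\big)-\hat W+\sqrt{\frac{\log(2m/\beta)}{2n}}+\frac{2\mathcal E}{\beta}.$$

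This includes the candidate that the procedure of [9] selects from the same validation data. The same statement holds for $W_a$. The next result shows that a margin of order $\varepsilon_{n,r}$ cannot be avoided.

**Theorem 3 (Lower Bound).** *There is a universal $c>0$ with the following properties.*

*(i) For every estimator $\hat W$, some $\pi\in\mathcal P_{1/2}$ has $\mathbb P(|\hat W-W|\ge c\alpha\varepsilon_{n,r})\ge1/5$.*

*(ii) If a statistic $\underline W$ satisfies $\mathbb P(\underline W\le W)\ge3/4$ throughout $\mathcal P_{1/2}$, then some $\pi\in\mathcal P_{1/2}$ has $\mathbb P(W-\underline W\ge c\alpha\varepsilon_{n,r})\ge1/5$.*

*Both statements also hold for $W_a$, for any single anchor $a$.*

Finally, consider a budget $nr\le N$. The arithmetic–geometric mean inequality gives $\varepsilon_{n,r}\ge2(N\log N)^{-1/4}$. This order is attained at

$$n\asymp\sqrt{N\log N},\qquad r\asymp\sqrt{N/\log N}.$$

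In cases (a) and (b), certifying the width thus calls for nearly as many replications per point as there are design points.

## 6 CONCLUSION

Replications make it possible to compare a prediction interval with the best measurable one. We have determined the accuracy of this comparison exactly in two settings, and up to an iterated logarithmic factor in general. We do not know whether the factor in Theorem 1(c) can be removed. As in the validation procedure of [9], we have used equal replication counts. Unequal counts permit multilevel estimators [7], and our budget calculation does not cover them.

## A PROOFS

**Proof of Lemma 1.** Let $v(t)$ be the optimal width when the miscoverage is at most $t\ge0$. Take two admissible interval functions and $\theta\in[0,1]$. Since $\pi_X$ is atomless, Lyapunov's convexity theorem gives a set of inputs carrying the fraction $\theta$ of both expected widths and both miscoverages. Using the first function on this set and the second elsewhere shows that $v$ is convex.

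The function $v$ is also nonincreasing, with values in $[0,1]$. It therefore has a subgradient $-\lambda$ at $\alpha$ with $0\le\lambda\le1/\alpha$. For this $\lambda$,

$$v(\alpha)+\lambda\alpha=\inf_{L,U}\big\{\mathbb E[U-L]+\lambda\mathbb P(Y\notin[L,U])\big\}=\mathbb E\phi_\lambda(X).$$

For the last equality, note that the pointwise infimum can be restricted to rational endpoints, so a measurable near-minimizer exists. For every other $\lambda\ge0$, weak duality gives $v(\alpha)\ge\mathbb E\phi_\lambda(X)-\lambda\alpha$. ∎

**Proof of Lemma 2.** Order the sets as $A_1\subset\dots\subset A_k$, and let $A_0=\emptyset$. Put

$$\mu_i=F(A_i\setminus A_{i-1}),\qquad d_i=b_i+F(A_i)-\Psi(F).$$

Then $\sum_i\mu_i\le1$ and $\min_id_i=0$. For real $w$, the variables $\xi_i=G^w(A_i\setminus A_{i-1})-\mu_i$ are independent, and

$$\Psi(G^w)-\Psi(F)=Z(\xi):=\min_i(d_i+\xi_1+\dots+\xi_i).$$

*Step 1: continuation.* The law $\nu_i$ of $\xi_i$ is the translate by $-\mu_i$ of

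$$e^{-\mu_iw}\Big(\delta_0+\sum_{l\ge1}\frac{(\mu_iw)^l}{l!}\,\frac{w^ly^{l-1}e^{-wy}}{(l-1)!}\mathbf 1\{y>0\}\,dy\Big).$$

For complex $w$ with $\rho=\operatorname{Re}w>0$, this formula defines a complex measure of total mass one. Its total variation has exponential moments of every order below $\rho$. The series converges locally uniformly in $w$ in the norm $\int(1+|y|)\,d|\nu|$, so $\nu_i$ is holomorphic in that norm. Since $|Z(\xi)|\le\sum_i|\xi_i|$, the formula

$$u_w(x)=\int\big(\mathbf 1\{Z(\xi)>x\}-\mathbf 1\{x<0\}\big)\prod_i\nu_i(d\xi_i)$$

gives a holomorphic extension with values in $L^1$. Summing the series also gives

$$\int e^{zy}\nu_i(dy)=\exp\Big(\frac{\mu_iz^2}{w-z}\Big),\qquad \operatorname{Re}z<\rho.\tag{3}$$

*Step 2: operator bounds.* Let $U_if(x)=\int f(x+y)\nu_i(dy)$, and let $\Pi_i$ be multiplication by $\mathbf 1\{x>-d_i\}$. Put $M_0=I$, $M_i=U_1\Pi_1\cdots U_i\Pi_i$ and $v=M_k\mathbf 1$. Then $v(x)$ is the product measure of $\{x+Z>0\}$, so

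$$\|u_w\|_1=\int_{-\infty}^0|v|+\int_0^\infty|1-v|.\tag{4}$$

If $\operatorname{Re}\zeta>0$, then $1/\zeta$ lies on the circle whose center and radius both equal $1/(2\operatorname{Re}\zeta)$. Hence

$$\operatorname{Re}\frac{z^2}{\zeta}\le\frac{\operatorname{Re}(z^2)+|z|^2}{2\operatorname{Re}\zeta}=\frac{(\operatorname{Re}z)^2}{\operatorname{Re}\zeta}.\tag{5}$$

Set $\gamma=\frac12\min\{\sqrt\rho,\rho\}$ and $\|f\|_\pm=\|e^{\pm\gamma x}f\|_2$. After conjugation by $e^{\pm\gamma x}$, the operator $U_i$ is the Fourier multiplier (3) on the line $\operatorname{Re}z=\mp\gamma$. By (5), its norm is at most $\exp(\mu_i\gamma^2/(\rho-\gamma))\le e^{\mu_i/2}$. Each $\Pi_i$ is a contraction. Thus any product in which each $U_i$ occurs at most once has norm at most $\sqrt e$, for both norms.

*Step 3: the negative half-line.* Write $\mathbf 1=\mathbf 1_{x>0}+\mathbf 1_{x\le0}$, and note that $\|\mathbf 1_{x>0}\|_-=\|\mathbf 1_{x\le0}\|_+=(2\gamma)^{-1/2}$. Some $d_i$ is zero, and for that index $\|\Pi_if\|_-\le\|f\|_+$. For the second summand we switch norms at this factor. This gives $\|v\|_-\le2\sqrt e\,(2\gamma)^{-1/2}$. By Cauchy–Schwarz,

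$$\int_{-\infty}^0|v|\le\sqrt e/\gamma.$$

*Step 4: the positive half-line.* Let $\chi(x)=1$ for $x\le0$ and $\chi(x)=(1+2\gamma x)e^{-2\gamma x}$ for $x>0$. Then $\chi$ is $C^1$ with a Lipschitz derivative, and

$$\|\chi\|_+^2=3/\gamma,\qquad\|\chi''\|_+^2=8\gamma^3,\qquad\int_0^\infty\chi=1/\gamma.$$

Every $\Pi_i$ fixes $1-\chi$, because $d_i\ge0$. Every $U_i$ fixes constants. Telescoping therefore gives

$$v-(1-\chi)=M_k\chi-\sum_{i=1}^kM_{i-1}(U_i-I)\chi.$$

On the line $\operatorname{Re}z=-\gamma$ we have $|z^2/(w-z)|\le|z|^2/\rho$. With the inequality $|e^\zeta-1|\le|\zeta|e^{(\operatorname{Re}\zeta)_+}$, this yields

$$\|(U_i-I)\chi\|_+\le\mu_ie^{\mu_i/2}\|\chi''\|_+/\rho.$$

Since $\gamma^2\le\rho/4$, we obtain $\|v-(1-\chi)\|_+\le\sqrt{e/\gamma}\,(\sqrt3+1/\sqrt2)$. By Cauchy–Schwarz,

$$\int_0^\infty|1-v|\le\frac{1+\sqrt e\,(\sqrt{3/2}+1/2)}\gamma.$$

The two bounds add up to less than $5.5/\gamma$. The lemma follows from (4) and $1/\gamma\le2(\rho^{-1/2}+\rho^{-1})$. ∎

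**Proof of Lemma 3.** Let $B(\zeta)=\prod_{j=1}^K\frac{\zeta+j}{\zeta-j}$. The residue of $\zeta^AB(\zeta)$ at $j$ is $(-1)^{K-j}j^{A+1}\binom{K+j}j\binom Kj$. The sum $S$ of these residues is the coefficient of $\zeta^{-A-1}$ in the expansion at infinity

$$B(\zeta)=\exp\Big(2\sum_{k\text{ odd}}\frac{1^k+\dots+K^k}{k\,\zeta^k}\Big).$$

The exponent begins with $Q/\zeta$ and has nonnegative coefficients. Hence $S\ge Q^{A+1}/(A+1)!$. The absolute values of the residues sum to at most $K^{A+1}8^K$, which gives the bound on $\sum_j|c_j|$.

On the circle $|\zeta-Q|=Q$ we have $\operatorname{Re}\zeta=|\zeta|^2/(2Q)$. Since $j\le Q/2$, it follows that $|\zeta-j|^2=|\zeta|^2(1-j/Q)+j^2\ge|\zeta|^2/2$. Therefore

$$|B(\zeta)|^2=\prod_j\Big(1+\frac{4j\operatorname{Re}\zeta}{|\zeta-j|^2}\Big)\le\prod_j\Big(1+\frac{4j}Q\Big)\le e^2.$$

The function $\zeta^AB(\zeta)H(\zeta)$ is bounded near $0$ within the disc. We may thus apply the residue theorem to the disc, after cutting off a small neighborhood of $0$ and letting it shrink. This gives $S\,|\sum_jc_jH(j)|\le Q\cdot e\,(2Q)^A$, and the claim follows. ∎

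**Proof of Theorem 2.** Extend each block to an infinite i.i.d. sequence, and first omit the truncation in Step 2. By dominated convergence along increasing finite subchains, it suffices to bound the bias for finite chains.

Let $\bar g(z)=\mathbb E\,g\big((\Psi_l(F)+z_l+V_l)_{l\le J}\big)$. Then $|\bar g(0)-\Theta(F)|\le J\tau$. For a nonempty $S\subset\{1,\dots,J\}$, the mixed derivative $\partial_S\bar g$ is an average of mixed differences of $g$ with step $2\tau$, divided by $(2\tau)^{|S|}$. Hence $|\partial_S\bar g|\le\tau^{1-|S|}$.

Let $u_{l,w}$ be the function in Lemma 2 for $\Psi_l$, and define

$$H(\zeta)=\sum_{S\ne\emptyset}\int_{\mathbb R^S}\partial_S\bar g(x_S,0)\prod_{l\in S}u_{l,\Delta\zeta}(x_l)\,dx_S.$$

This function is holomorphic for $\operatorname{Re}\zeta>0$. By the fundamental theorem of calculus in each coordinate and the independence of the blocks, the term multiplying $c_j$ in $T$ has mean $\bar g(0)+H(j)$.

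For $\zeta\neq0$ in the disc $|\zeta-Q|\le Q$, put $t=2Q/|\zeta|\ge1$. Then

$$\operatorname{Re}(\Delta\zeta)\ge\frac{\Delta|\zeta|^2}{2Q}=\frac2{(\tau t)^2}.$$

Since $\Delta\ge1$, we have $\tau\le1$, and Lemma 2 gives $\|u_{l,\Delta\zeta}\|_1\le14\tau t^2$. Consequently

$$|H(\zeta)|\le\tau(1+14t^2)^J\le15^J\tau\,t^{2J}.$$

Lemma 3 with $A=2J$ now bounds the bias by $C_J\tau$. Finally, $\tau\le4\sqrt{J/(rK)}$.

Truncation changes each $\Psi_l$ by at most the mass removed. Since $1\le j\Delta\le s/8$, the first two moments of that mass are at most

$$\mathbb E\big[(N-s)_+\big((N-s)_++1\big)\big]\le\mathbb E\,8^{N-s}\le8^{-s}e^{7s/8}.$$

As $\sum_j|c_j|\le C_J8^{s/8}$, truncation adds at most $C_J(e/8)^{7s/8}\le C_J'/r$ to the bias.

For the second claim, take

$$D=\sum_j|c_j|\sum_l\Big(\tau+\sup_t|G_{lj}(A_{l,t})-F(A_{l,t})|\Big).$$

Without truncation, the deviations along a chain have independent centered increments with total variance at most $2/\Delta$. Doob's inequality bounds the second moment of their supremum by $8/\Delta$. Adding the truncation bound gives $(\mathbb ED^2)^{1/2}\le C_J8^K\sqrt{K/r}\le C_J'9^K/\sqrt r$. ∎

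**Proof of Theorem 3.** Fix a single anchor $a$. Choose a measurable $a'$ with values in $[0,1]$ and $|a'-a|=1/2$. For a function $p$ with values in $[0,1/2]$, let

$$F_x=(1-p(x))\,\delta_{a(x)}+p(x)\,\delta_{a'(x)}.$$

With or without the anchor, $\phi_\lambda(x)=\min\{1/2,\lambda p(x)\}$. Thus $W=W_a$, and so $\pi\in\mathcal P_{1/2}$.

Suppose that $p(X)$ has law $P_G=(1-\alpha)\delta_{1/3}+\alpha G$. At $\lambda=3/2$, the concave objective in Lemma 1 has left derivative at least $(1-\alpha)/3-\alpha\ge0$. Its right derivative is at most $\alpha/3-\alpha<0$. The optimal width is therefore

$$w(G)=\frac12-\frac{3\alpha}2-\frac{3\alpha}2\int(1/3-p)_+\,G(dp).$$

Let $\mathsf M_G$ be the law of $r$ Bernoulli trials with a common parameter drawn from $P_G$. We construct two pairs $G_0,G_1$ with $\mathrm{TV}(\mathsf M_{G_0}^{\otimes n},\mathsf M_{G_1}^{\otimes n})\le1/2$.

*First pair.* Let $G_0=(\delta_0+\delta_{1/3})/2$, and obtain $G_1$ by moving mass $1/(4\sqrt n)$ from $1/3$ to $0$. Then $\chi^2(G_1\|G_0)=1/(4n)$. By data processing, the total variation distance is at most $\frac12\sqrt{e^{1/4}-1}<1/2$. Also $|w(G_0)-w(G_1)|=\alpha/(8\sqrt n)$.

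*Second pair.* Let $k=\min\{r,\lceil\log_2(2n)\rceil\}$. By Bernstein's theorem and duality, there are two laws on $[-1,1]$ whose first $k$ moments agree and whose means of $|u|$ differ by at least $c_0/k$, where $c_0>0$ is universal (see [3]). Let $G_0,G_1$ be their images under $u\mapsto1/3+hu$, with $h=\frac18\sqrt{k/r}$. Then

$$|w(G_0)-w(G_1)|\ge\frac{3\alpha c_0h}{4k}\gtrsim\frac{\alpha}{\sqrt{r\kappa}}.$$

Relative to the parameter $1/3$, the likelihood ratio of $r$ trials with parameter $1/3+hu$ is $\prod_{i\le r}(1+\sqrt{9/2}\,huZ_i)$, where the $Z_i$ are the standardized trials. Products of distinct $Z_i$ are orthonormal, and terms of degree at most $k$ cancel between the two mixtures. The squared $L^2$ distance between the mixed likelihood ratios is thus at most

$$4\sum_{j=k+1}^r\binom rj\Big(\frac{9h^2}2\Big)^j\le4\sum_{j>k}\Big(\frac{9e}{128}\Big)^j\le\frac43\,4^{-k}.$$

So $\mathrm{TV}(\mathsf M_{G_0},\mathsf M_{G_1})$ is zero if $k=r$, and at most $2^{-k}\le1/(2n)$ otherwise.

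*Conclusion.* Choose the pair with the larger gap $\Gamma=|w(G_0)-w(G_1)|$, so that $\Gamma\gtrsim\alpha\varepsilon_{n,r}$. Partition the input space into $M$ cells of equal probability. Under hypothesis $b\in\{0,1\}$, let $p$ be constant on the cells, with i.i.d. values from $P_{G_b}$.

As $M\to\infty$, we have $W\to w(G_b)$ in probability, by the law of large numbers and Lipschitz continuity in $\lambda$. The design points lie in distinct cells with probability at least $1-n^2/M$. The two laws of the data are therefore within $1/2+o(1)$ in total variation.

Every test then errs with probability at least $1/4-o(1)$ under one hypothesis. This proves (i) with error $\Gamma/3$. For (ii), consider the event $\underline W\le\min_bw(G_b)+\Gamma/3$. It has probability at least $3/4-o(1)$ under the hypothesis with the smaller width, and hence at least $1/4-o(1)$ under the other. In both cases, take $M$ large and fix a suitable realization of $p$. ∎

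**Proof of Theorem 1.** The lower bounds follow from Theorem 3, since $\mathcal P_{1/2}\subset\mathcal P_\eta\subset\mathcal P$.

For the upper bounds, $C$ may depend on $\alpha$ and on the number of anchors. If $r>n$, we use only $n$ replications, which changes the claimed bounds by at most a constant factor. If $r$ is below a fixed constant, $\hat W=0$ suffices. We may thus assume that $r$ is large and $r\le n$.

*Averaging over design points.* Suppose that statistics $T_\lambda$, $\lambda\in\Lambda$, satisfy at every input $x$

$$|\mathbb ET_\lambda-\phi_\lambda(x)|\le b,\qquad \Big(\mathbb E\max_{\lambda\in\Lambda}|T_\lambda-\phi_\lambda(x)|^2\Big)^{1/2}\le\frac{Cn^{1/4}}{\sqrt r}.\tag{6}$$

We claim that the output formula of Algorithm 2 then has expected error at most $b+C\varepsilon_{n,r}$.

The function $\lambda\mapsto\phi_\lambda(x)$ is nondecreasing, 1-Lipschitz and zero at $0$. Restricting Lemma 1 to $\Lambda$ therefore costs at most $1/(\alpha r)$. Writing $\phi_\lambda$ as the integral of its derivative gives

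$$\mathbb E\sup_{\lambda\le1/\alpha}\Big|\frac1n\sum_i\phi_\lambda(x_i)-\mathbb E\phi_\lambda(X)\Big|\le\frac1{\alpha\sqrt n}.$$

The errors $T_{\lambda,i}-\phi_\lambda(x_i)$ have means at most $b$ in absolute value. By symmetrization and the maximal inequality for $r+1$ Rademacher sums, the expected maximum of their absolute centered averages is at most

$$\frac{Cn^{1/4}}{\sqrt r}\sqrt{\frac{\log(2r+2)}n}\le\frac C{\sqrt{r\kappa}}.$$

This proves the claim.

*Part (a).* In Algorithm 2, $K\ge\kappa/(32q)$ and $9^K\le9n^{1/4}$. Theorem 2 therefore gives (6) with $b=C/\sqrt{r\kappa}$. This proves the upper bound for any fixed number $q$ of anchors. The estimator does not use knowledge of $\pi_X$.

*Part (b).* Regard the first $s=\lfloor r/2\rfloor$ outputs at a design point as part of its input, and call the resulting law $\tilde\pi$. Lemma 1 gives $W(\tilde\pi)=W(\pi)$. Put $q=\lceil3/\eta\rceil$, and take as anchors the $l/q$-quantiles of these outputs, $1\le l\le q$.

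An interval that contains no anchor has empirical mass at most $\eta/3$. By Hoeffding's inequality, a fixed interval of conditional mass at least $\eta$ contains no anchor with probability at most $e^{-s\eta^2/2}$. Replace it by $[0,1]$ on that event. For $\pi\in\mathcal P_\eta$, this shows that

$$W(\pi)\le W_a(\tilde\pi)\le W(\pi)+e^{-s\eta^2/2}.$$

The last term is at most $C_\eta/r$. Now apply the anchored bound to the remaining replications.

*Part (c).* We construct statistics that satisfy (6) with $b=C\log^2(e\kappa)/\sqrt{r\kappa}$. The construction uses the binary tree representation of prefix sums [6] and the Poisson product estimator of an exponential [1].

Fix $F=F_x$, and form three blocks of $s=\lfloor r/3\rfloor$ outputs. For a signed measure $G$, let $\|G\|=\sup_I|G(I)|$, where $I$ ranges over intervals. The formula for $\Phi_\lambda$ extends to signed measures and is $2\lambda$-Lipschitz in this norm. Let $\tilde F$ be the empirical measure of the first block. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|\tilde F-F\|^2\le C/r$.

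*Step 1: reduction to finitely many masses.* Let $k=\lceil\kappa^2\rceil$. The $j/k$-quantiles of $\tilde F$, taken as singletons, and the gaps around them partition $[0,1]$ into at most $2k+1$ ordered cells $I_1,I_2,\dots$. Each gap has $\tilde F$-mass at most $1/k$. Put

$$\omega=\sup\{|\tilde F(I)-F(I)|:\ I\text{ an interval},\ \tilde F(I)\le1/k\}.$$

The relative Vapnik–Chervonenkis inequalities [2, Section 5.1] imply that, with probability at least $1-1/s$, every interval satisfies

$$|\tilde F(I)-F(I)|\le C\Big(\sqrt{\tilde F(I)\log s/s}+\log s/s\Big).$$

Since $\log r\le\kappa\le r$, it follows that $\mathbb E\omega\le C\log(e\kappa)/\sqrt{r\kappa}$.

Place the cells in order at the leaves of a binary tree of depth $h=\lceil\log_2(2k+1)\rceil$, leaving unused leaves empty. Then $h\le C\log(e\kappa)$. Let $A_v$ be the union of the cells below node $v$. Each prefix $I_1\cup\dots\cup I_j$ is a disjoint union of at most $h$ sets $A_v$. For a vector $\xi=(\xi_v)$, let $\ell_j(\xi)$ be the corresponding sum of coordinates, with $\ell_0=0$. Choose $y_j\in I_j$ and define

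$$G_\xi=\tilde F+\sum_j\big(\ell_j(\xi)-\ell_{j-1}(\xi)-\tilde F(I_j)\big)\delta_{y_j}.$$

At $\xi^0=(F(A_v))_v$, this measure gives each cell the same mass as $F$. Any interval consists of whole cells and at most two pieces of gaps. Hence, for every vector $z$,

$$\|G_{\xi^0+z}-F\|\le4\omega+2\max_j|\ell_j(z)|.\tag{7}$$

*Step 2: Gaussian smoothing.* Put $m=s/8$, $B=\sqrt{m\kappa}/8$, $\sigma=(h+1)/B$ and $t_0=\sqrt{\kappa/r}$. Note that $B\le m$. Let $f_\lambda(\xi)$ be $\Phi_\lambda(G_\xi)-\Phi_\lambda(\tilde F)$ clipped to $[-t_0,t_0]$.

For an independent $Z\sim N(0,\sigma^2I)$, we have $\mathbb E\max_j|\ell_j(Z)|\le C\sigma h$. Clipping changes a number $y$ by at most $y^2/t_0$. Apply this to $y=\Phi_\lambda(F)-\Phi_\lambda(\tilde F)$ and use (7) to get

$$\mathbb E\big|\Phi_\lambda(\tilde F)+f_\lambda(\xi^0+Z)-\Phi_\lambda(F)\big|\le C\Big(\mathbb E\omega+\sigma h+\frac1{rt_0}\Big)\le\frac{C\log^2(e\kappa)}{\sqrt{r\kappa}}.\tag{8}$$

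*Step 3: estimating the smoothed value.* Condition on the first block. Let $\psi$ be the square root of the density of $Z$, and let $\hat\psi$ be its unitary Fourier transform. Then $|\hat\psi|^2$ is the $N(0,I/(4\sigma^2))$ density.

For a frequency $\theta$, put $\varphi_\theta=\sum_v\theta_v\mathbf 1_{A_v}$, and let $\Omega=\{\theta:\|\varphi_\theta\|_\infty\le B\}$. Each value of $\varphi_\theta$ is a sum of $h+1$ coordinates of $\theta$. A union bound over the cells gives

$$\int_{\Omega^c}|\hat\psi|^2\le2^{h+1}e^{-2(h+1)}\le\frac1{4\kappa^2}.$$

From the second block $(Y_j)$ and an independent $N\sim\mathrm{Poisson}(m)$, define a function $\psi_1$ by

$$\hat\psi_1(\theta)=\hat\psi(\theta)\,\mathbf 1_\Omega(\theta)\,\mathbf 1\{N\le s\}\prod_{j\le N}\Big(1-\frac{\mathrm i\,\varphi_\theta(Y_j)}m\Big).$$

It is real, by conjugate symmetry in $\theta$. Also

$$\|\psi_1\|_2\le(1+B^2/m^2)^{s/2}\le e^{\kappa/16}\le n^{1/16}.$$

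Without the indicator of $N\le s$, the product has mean $e^{-\mathrm i\theta\cdot\xi^0}$. On $\Omega$, the indicator changes this mean by at most

$$\mathbb E[2^{N/2};N>s]\le2^{-s/2}e^{s/8}\le e^{-s/5}.$$

By Plancherel's theorem, $\|\mathbb E\psi_1-\psi(\cdot-\xi^0)\|_2\le C/\kappa$.

Construct $\psi_2$ independently from the third block, and set

$$T_\lambda=\Phi_\lambda(\tilde F)+\int f_\lambda\,\psi_1\psi_2.$$

By independence and Cauchy–Schwarz, the conditional mean of the integral is within $Ct_0/\kappa=C/\sqrt{r\kappa}$ of the conditional mean of $f_\lambda(\xi^0+Z)$. Together with (8), this gives the first condition in (6). The second follows from

$$\max_\lambda|T_\lambda-\Phi_\lambda(F)|\le\frac2\alpha\|\tilde F-F\|+t_0\,n^{1/8}.$$

The averaging bound now gives (c). ∎
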